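# Temporal Aggregation Identifies Shared Nonlinear Factors up to an Affine Map: Inferential Theory for Mixed-Frequency Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When loadings are unknown nonlinear functions, latent factors are ordinarily determined only up to an arbitrary change of coordinates. We show that mixed frequencies can reduce this indeterminacy to an affine map. A monthly panel responds to the shared factors, and a quarterly panel responds to a linear aggregate in which at least two months have invertible weights. The latent variables have densities bounded above and below on a cube. With errors independent across dates and panels, a cross-frequency loss equals, up to constants, the squared distance of arbitrary encoders from the affine ones. With pervasive loadings of Hölder smoothness $\beta>1$, latent dimension $d$, a known number of shared factors and a relevant normalization, a convex program estimates the factors from $N$ series and $T$ months with mean squared error $1/N+(\log T/T)^{2\beta/d}$. This rate is minimax up to the logarithm when the panels have comparable size and the monthly latent dimension is the larger one. When the first term dominates, and under independence and moment conditions on the errors, the estimator with a slowly growing smoothness bound is $\sqrt N$-asymptotically normal. Its variance is that of generalized least squares with known loadings on the same attended data.

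*Keywords:* Identification, Mixed-frequency data, Nonlinear factor models, Representation learning, Transfer learning

## 1 Introduction

Large macroeconomic panels are routinely summarized by a few latent factors. The practice rests on the result that principal components estimate the factors up to a linear rotation, with a normal limit (Bai, 2003). Because the ambiguity is linear, it affects neither the persistence of the factors nor their fit in a regression. In many applications a quarterly *target* panel comes with a monthly *auxiliary* panel, and interest centers on the factors that the two share.

Brini and Seregina (2026) study this setting with nonlinear signals, which they extract by attention and a nonlinear encoder. Their inferential theory requires linear activations and a common sampling frequency, and they leave the nonlinear case open. Any extension meets a basic obstacle. If $X_t=f(F_t)+e_t$ with $f$ unknown, then every smooth invertible transformation of $F_t$ explains the data equally well. A second panel at the same frequency does not help.

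In this paper we show that the mismatch of frequencies can remove the obstacle. Suppose the target panel is an unknown function of the quarterly sum of the factors. Ask for monthly encoders whose outputs add up to the output of a quarterly encoder. In terms of the factors, this is Pexider's equation $\psi_0(x+y)=\psi_1(x)+\psi_2(y)$, whose measurable solutions are affine (Aczél, 1966).

We build an inferential theory on this observation. The aggregation weights may be unknown matrices, of which at least two must be invertible, and each panel may have factors of its own. The latent variables of a quarter must have a conditional density bounded above and below on a cube.

First, with errors independent across dates and panels, the mean squared violation of the adding-up equation is equivalent to the squared distance of the encoders from affine functions of the true factors (Theorem 1). This holds for every architecture, activation function and panel size.

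Second, for smooth pervasive loadings and a given normalization, a convex program recovers the factors at rate $1/N+(\log T/T)^{2\beta/d}$ (Theorem 2). A lower bound matches this up to the logarithm for panels of comparable size, when the auxiliary latent dimension is at least the target's.

Third, when $1/N$ dominates and the errors satisfy independence and moment conditions, the estimated factors are asymptotically normal with the variance available to someone who knows the loadings (Theorem 3). For $N\asymp T$ the rate condition is $\beta>d/2$.

The paper relates to three literatures. The first is nonlinear factor analysis. Wang (2022) extends Bai's theory to known links. With unknown links, Feng (2023) and Shen and Xiu (2024) obtain rates for the common component, and Freeman and Kristensen (2026) identify the latent variables up to an injective reparametrization. Yalcin and Amemiya (2001) and Hu and Schennach (2008) fix the coordinates by assuming that some measurements are linear in, or centered at, the latent variables. We know of no earlier central limit theorem for the factors, up to an affine map, in which all loading functions and the factor distribution are nonparametric.

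The second is identifiable representation learning. Paired views generally identify shared latents only up to a bijection (von Kügelgen et al., 2021). Linear identification has been obtained by restricting the latent law (Khemakhem et al., 2020; Zimmermann et al., 2021; and Nicollier et al., 2026, who also bound the error by the loss). It has also been obtained from functional equations when the nonlinearity acts on each series after a linear mixture (Lyu and Fu, 2020; Yang et al., 2020). Our loss is a multivariate form of the criterion of Breiman and Friedman (1985), and additivity plays a similar identifying role with observed regressors in Horowitz (2001). Lemma 1 adapts a projection argument of Johnson and Barron (2004, Proposition 2.1).

The third is mixed-frequency and multi-panel modeling. Linear aggregation of a latent monthly factor appears in Mariano and Murasawa (2003), and estimated lag weights in Ghysels et al. (2007). Andreou et al. (2019) identify shared factors by linear canonical correlations, and Duan et al. (2024) use an auxiliary panel to recover weak factors and gain efficiency. Here the second panel determines the coordinates in which the factors are measured.

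Section 2 sets out the model and the estimator, Section 3 gives the results, and Section 4 discusses their limits. The Supplemental Appendix contains the formal assumptions and the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For quarterly sequences, $\|x\|_n^2=n^{-1}\sum_q\|x_q\|^2$, and $\mathrm{Cov}_n$ is the sample covariance. Given $\beta>1$, put $p=\lceil\beta\rceil-1$ and $\gamma=\min(\beta-1,1)$. The $C^\beta$ norm bounds the derivatives up to order $p$ and the $(\beta-p)$-Hölder constants of those of order $p$. The matrix $P$ extracts the first $k$ coordinates of a vector. Positive constants $c,C$ depend only on the fixed dimensions, $\beta$, the aggregation weights and the constants in the assumptions.

## 2 Methodology

### 2.1 Model setup

There are $n$ quarters of $r\ge2$ months each, so $T=rn$. A month is indexed by $t$ or by $(q,m)$. The panels are

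$$
X_{q,m}=f(F_{q,m},U_{q,m})+e_{q,m}\in\mathbb R^{N_x},\qquad
Y_q=g(G_q,V_q)+e_{q,0}\in\mathbb R^{N_y},\qquad
G_q=\sum_{m=1}^r\Omega_mF_{q,m}. \tag{1}
$$

The shared factors are $F_t\in\mathbb R^k$, with $k\ge1$. The factors $U_t$ and $V_q$ belong to one panel only and may be absent. The maps $f,g$ and the $k\times k$ weights $\Omega_m$ are unknown. Flow aggregation is the case $\Omega_m=I_k$. We label the months so that $\Omega_1$ and $\Omega_2$ are invertible, and absorb a linear map into $g$ so that $\Omega_1=I_k$.

It is convenient to give the target panel the index $m=0$. Put

$$
Z_{q,0}=Y_q,\quad S_{q,0}=(G_q,V_q)\in\mathbb R^{d_y},\qquad
Z_{q,m}=X_{q,m},\quad S_{q,m}=(F_{q,m},U_{q,m})\in\mathbb R^{d_x}\quad(m\ge1).
$$

Let $\Omega_0=I_k$, $d=\max(d_x,d_y)$ and $N=\min(N_x,N_y)$. An *affine tuple* is a collection

$$
\ell_m(s)=a_m+b^\top\Omega_mPs,\quad m=0,\dots,r,\qquad a_0=\sum_{m\ge1}a_m,\quad b\in\mathbb R^k .
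$$

Every affine tuple satisfies $\ell_0(S_{q,0})=\sum_{m\ge1}\ell_m(S_{q,m})$.

### 2.2 Attention operators and the cross-frequency loss

For encoders $\psi=(\psi_0,\dots,\psi_r)$, define the *cross-frequency loss*

$$
L(\psi)=\mathbb E\Big\|\psi_0(Y_q)-\sum_{m=1}^r\psi_m(X_{q,m})\Big\|^2 .
$$

For estimation we first apply cross-sectional operators $A_x\in\mathbb R^{N_x\times D}$ and $A_y\in\mathbb R^{N_y\times D}$, with $D$ fixed. Following the convention of Brini and Seregina, these are weight matrices that are either specified in advance or computed on a presample and frozen. The attended observations $\widetilde Z_{q,0}=A_y^\top Y_q$ and $\widetilde Z_{q,m}=A_x^\top X_{q,m}$ satisfy

$$
\widetilde Z_{q,m}=\Phi_m(S_{q,m})+\eta_{q,m},\qquad \Phi_0=A_y^\top g,\quad \Phi_1=\dots=\Phi_r=A_x^\top f,
$$

where $\eta_{q,m}$ is the attended error. For encoders $\psi_m:\mathbb R^D\to\mathbb R^k$, the sample loss is

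$$
L_n(\psi)=\Big\|\psi_0(\widetilde Z_{q,0})-\sum_{m=1}^r\psi_m(\widetilde Z_{q,m})\Big\|_n^2 .
$$

To exclude constant encoders we use a bounded observed vector $z_q\in\mathbb R^k$ that is correlated with $F_{q,1}$, for instance $k$ truncated monthly series. Its relation to the factors need not be linear. Let

$$
\Theta_R=\Big\{\psi:\ \max_m\|\psi_m\|_{C^\beta}\le R,\quad \mathrm{Cov}_n\big(\psi_1(\widetilde Z_{q,1}),z_q\big)=I_k\Big\}.
$$

Fix a constant $C_0\ge1$ and a tolerance $0<\tau_n=o(1/N)$. We call $\widehat\psi$ an *$R$-fit* if

$$
\widehat\psi\in\Theta_{C_0R},\qquad L_n(\widehat\psi)\le\inf_{\Theta_R}L_n+\tau_n. \tag{2}
$$

The factor estimate for any month is $\widehat F_t=\widehat\psi_1(A_x^\top X_t)$, which is available before the quarterly release. The weight estimate $\widehat\Omega_m$ is the slope in the regression of $\widehat\psi_m(A_x^\top X_t)$ on a constant and $\widehat F_t$.

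**Remark 1 (Computation).** The problem is convex. Represent each encoder by its Taylor polynomials of degree $p$ at the data points, subject to the linear inequalities that Taylor's theorem implies. By Whitney's theorem (Stein, 1970, Chapter VI), such polynomials extend to a function whose $C^\beta$ norm is larger by at most a constant factor. Taking $C_0$ to be that factor, an $R$-fit solves a quadratic program with $O(n)$ variables and $O(n^2)$ linear constraints. The results apply equally to any smooth network that satisfies (2).

## 3 Inferential theory

### 3.1 Assumptions

Appendix A states the assumptions formally. Assumption A.1 requires two invertible weights. Assumption A.2 bounds the conditional density of a quarter's latent variables on a cube, and allows serial dependence and nonstationarity. Assumption A.3 says that the attended signals are smooth and separate the states. Assumption A.4 says that attended errors have variance $O(1/N)$, and A.5 that the normalization is relevant. Assumptions B.1–B.3 add independence across dates and panels, fourth moments, and a cross-sectional central limit theorem. Errors may be correlated across series throughout.

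Assumptions A.3–A.4 follow from pervasiveness of the raw panels, with a few stored cross sections serving as attention keys. The idea is close to the diversified projections of Fan and Liao (2022) and the finite proxies of Freeman and Kristensen (2026).

**Proposition 1 (Admissible attention operators).** *Assume A.1, A.2 and B.1, with centered errors whose covariance matrices have bounded operator norm. Suppose every coordinate of $f$ and $g$ has $C^\beta$ norm at most $C$, and*

$$
N_x^{-1}\|f(s)-f(s')\|^2\ge c\|s-s'\|^2
$$

*on the support, and likewise for $g$. Let $\sqrt{N_x}A_x$ have $D$ orthonormal columns whose span contains $X_{q,1}$ for $D$ presample quarters, and define $A_y$ in the same way from $Y_q$. For each $\epsilon\in(0,1/2)$ there is a $D$, free of $N$ and $T$, such that for $N\ge D$, with probability at least $1-\epsilon$,*

$$
\|\Phi_1(s)-\Phi_1(s')\|^2\ge(1-\epsilon)N_x^{-1}\|f(s)-f(s')\|^2\quad\text{for all }s,s'\text{ in the support}, \tag{3}
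$$

*and likewise for $\Phi_0$ and $g$. On this event A.3–A.4 hold conditionally on the presample.*

### 3.2 Identification

**Theorem 1 (Identification, and a guarantee for arbitrary encoders).** *Assume A.1, A.2 and B.1. Let $f$ and $g$ be measurable, and let $N_x$ and $N_y$ be finite or infinite.*

*(a) For all real-valued encoders with finite second moments,*

$$
\frac{L(\psi)}{r+1}\ \le\ \min_{\ell}\sum_{m=0}^r\mathbb E\big\{\psi_m(Z_{q,m})-\ell_m(S_{q,m})\big\}^2\ \le\ C\,L(\psi),
$$

*where the minimum is over affine tuples. The constant does not depend on the encoders, the loadings, the panel sizes or the error distributions.*

*(b) Suppose also that each $S_{q,m}$ is almost surely a measurable function of $Z_{q,m}$. If two such models give the same law for one quarter's data, then they have the same $k$. Their factors, viewed as functions of the data, and their weights satisfy*

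$$
F_t'=a+HF_t,\qquad \Omega_m'=H\Omega_mH^{-1}
$$

*for some invertible $H$. This part remains true if A.2 is replaced by a continuous positive density on the whole Euclidean space.*

The extra condition in (b) is the limiting form of pervasiveness for infinite panels. The last sentence covers nondegenerate Gaussian factors.

Part (a) applies to any frozen network, including a Transformer. If the $k$ outputs of $\psi_1$ have identity covariance and $\rho_1,\dots,\rho_k$ are their canonical correlations with the true factors, then

$$
\sum_{j=1}^k(1-\rho_j^2)\le C\,L(\psi).
$$

The left side involves the latent factors, while $L(\psi)$ involves only observables.

**Remark 2 (Aggregation is essential).** If $G_q$ equals the factor of a single month, then replacing $F_t$ by $\kappa(F_t)$, for any diffeomorphism $\kappa$ of the cube, can be absorbed into $f$ and $g$. This case includes a common frequency and point-in-time sampling. For scalar weights, two nonzero weights are therefore necessary as well as sufficient for affine identification. The identified factor is the one that adds up over time: if the target depends on $\sum_m\kappa(F_{q,m})$, the procedure recovers $\kappa(F_t)$.

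### 3.3 Consistency

**Theorem 2 (Rate of convergence and lower bound).** *Let $\delta^2=1/N+(\log T/T)^{2\beta/d}$.*

*(a) Assume A.1–A.5 and let $N,T\to\infty$. For every sufficiently large fixed $R$, an $R$-fit exists with probability tending to one. For any such fit there are random $a$ and $H$, with $\|H\|+\|H^{-1}\|=O_P(1)$, such that*

$$
\frac1T\sum_{t=1}^T\|\widehat F_t-a-HF_t\|^2=O_P(\delta^2),\qquad
\widehat\Omega_m=H\Omega_mH^{-1}+O_P(\delta).
$$

*(b) Let $N_x\asymp N_y$, let $\Omega_m=I_k$, and let the errors be independent standard normal. There is a family of such models, satisfying A.1–A.5 and B.1–B.3 with common constants, with the following property. For all large $N,T$ and every estimator $\check F_1,\dots,\check F_T\in\mathbb R^k$ based on the raw panels, some member of the family has*

$$
\mathbb P\Big\{\min_{a,H}\frac1T\sum_{t=1}^T\|F_t-a-H\check F_t\|^2\ge c\big(N^{-1}+T^{-2\beta/d_x}\big)\Big\}\ge c .
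$$

Part (a) allows arbitrary dependence among the attended errors. When $d_y\le d_x$ and $N_x\asymp N_y$, the two parts match up to the logarithm.

The term $T^{-2\beta/d}$ is smaller than $T^{-2\beta/(2\beta+d)}$, the rate for estimating one loading function even when the factors are observed (Stone, 1982). The reason is that the adding-up equation holds exactly for the latent variables, and cross-sectional averaging removes most of the noise. Learning the coordinates is then close to an interpolation problem.

### 3.4 Asymptotic normality

Write $\mathrm{Var}(\eta_{q,m})=\Sigma_m/N$ and let $J_m(s)$ be the Jacobian of $\Phi_m$. Define

$$
K_m(s)=\big(J_m^\top\Sigma_m^{-1}J_m\big)^{-1}J_m^\top\Sigma_m^{-1},\qquad
\Xi_t=P\big(J_1(S_t)^\top\Sigma_1^{-1}J_1(S_t)\big)^{-1}P^\top .
$$

If $f$ and $\Sigma_1$ were known, nonlinear generalized least squares (GLS) on $A_x^\top X_t$ would estimate $F_t$ with leading error $PK_1(S_t)\eta_t$, whose conditional variance is $\Xi_t/N$.

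**Theorem 3 (Asymptotic distribution of the factors).** *Assume A.1–A.5 and B.1–B.2, and let $N,T\to\infty$ with $N(\log T/T)^{2\beta/d}\to0$. Let $\widehat\psi$ be an $R$-fit, where the integer $R$ tends to infinity sufficiently slowly. There are $a$ and $H$, with $\|H\|+\|H^{-1}\|=O_P(1)$, for which the following hold.*

*(a) The expansion*

$$
\widehat F_t=a+H\big\{F_t+PK_1(S_t)\eta_t\big\}+\Delta_t \tag{4}
$$

*holds with $T^{-1}\sum_{t\le T}\|\Delta_t\|^2=o_P(1/N)$. For any given month after the estimation sample, $\Delta_t=o_P(N^{-1/2})$.*

*(b) If B.3 also holds, then for such a month*

$$
\sqrt N\,(H\Xi_tH^\top)^{-1/2}\big(\widehat F_t-a-HF_t\big)\xrightarrow{d}\mathcal N(0,I_k).
$$

*Moreover $\nabla\widehat\psi_1\,\Sigma_1\,\nabla\widehat\psi_1^\top=H\Xi_tH^\top+o_P(1)$, with the Jacobian evaluated at $A_x^\top X_t$.*

*(c) If $T=O(N)$, the sample autocovariance of $\widehat F_t$ at any fixed lag equals that of $HF_t$ up to $o_P(T^{-1/2})$.*

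Part (b) gives confidence sets for $a+HF_t$ from any consistent estimate of $\Sigma_1$. By part (c), in balanced panels the second-order dynamics can be estimated as though the rotated factors were observed. Without aggregation these dynamics are not identified.

**Comparison with classical PCA.** Bai (2003) obtains normality of linear factors when $N/T^2\to0$. Our growth condition takes the same form, up to a logarithm, when $\beta=d$. It is nearly necessary when $d_y\le d_x$: by Theorem 2(b), no estimator is uniformly $\sqrt N$-consistent in mean square if $NT^{-2\beta/d}\to\infty$.

**Remark 3 (Efficiency).** The loss does not use the error covariance, yet its minimizer learns the state-dependent GLS weights $K_1(s)$. With Gaussian errors, $\Xi_t/N$ is the Cramér–Rao bound for $F_t$ given $A_x^\top X_t$ and known $f$. If the errors are also spherical, (3) shows that $A_x^\top X_t$ retains at least a fraction $1-\epsilon$ of the Fisher information in $X_t$. The variance is then within a factor $(1-\epsilon)^{-1}$ of the bound for the whole monthly cross section.

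## 4 Conclusions and discussion

When a quarterly panel responds to a linear aggregate of monthly factors, the shared factors of a nonparametric model are identified as sharply as those of a linear one. Under the stated conditions they can be estimated at rate $\sqrt N$, and not knowing the loadings has no first-order cost.

The results have limits. Aggregation at the level of the factors is a substantive restriction, and (1) does not cover general sums of series-specific monthly responses. The guarantees concern the cross-frequency loss, so they do not show that a network trained only to forecast recovers the factors. The rates need compact support. Theorem 3 needs serially independent errors and gives no explicit growth rate for $R$. The sharp rate when $d_y>d_x$ remains open, and we have not studied finite-sample performance.

# Supplemental Appendix

## A Assumptions

Let $\xi_q=(S_{q,1},\dots,S_{q,r},V_q)$. Let $Q$ be the cube $[-1,1]^{rd_x+d_y-k}$ and $\mu$ the uniform law on it. As $\xi_q$ ranges over $Q$, the state $S_{q,m}$ ranges over a convex body $Q_m$. Thus $Q_m=[-1,1]^{d_x}$ for $m\ge1$, and $Q_0=\mathcal Z\times[-1,1]^{d_y-k}$ with $\mathcal Z=\sum_{m\ge1}\Omega_m[-1,1]^k$.

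The quantities $r,k,d_x,d_y,D,\beta,\Omega_m$ and all constants are fixed. Everything else may vary with $(N,T)$. The assumptions extend to presample and later quarters wherever these are used.

- **A.1 (Aggregation).** At least two of $\Omega_1,\dots,\Omega_r$ are invertible. They are labeled and normalized as in Section 2.1.
- **A.2 (Latent variables).** Given its past, $\xi_q$ has a density with respect to $\mu$ taking values in $[c,C]$.
- **A.3 (Signals).** The operators are nonrandom. Each $\Phi_m$ extends from $Q_m$ to the whole space with $C^\beta$ norm at most $C$, where $\beta>1$. Also $\|\Phi_m(s)-\Phi_m(s')\|\ge c\|s-s'\|$ on $Q_m$.
- **A.4 (Errors).** $\mathbb E\|\eta_{q,m}\|^2\le C/N$.
- **A.5 (Normalization).** The vector $z_q$ is a known function of $X_{q,1}$ with $\|z_q\|\le C$. With probability tending to one, $\Gamma_n=\mathrm{Cov}_n(F_{q,1},z_q)$ has smallest singular value at least $c$.

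The second group concerns the errors.

- **B.1 (Independence).** The vectors $e_{q,m}$, $m=0,\dots,r$, are independent of one another and of the latent process. The monthly ones are identically distributed.
- **B.2 (Moments).** $\mathbb E\eta_{q,m}=0$, $\mathbb E\|\eta_{q,m}\|^4\le C/N^2$, and $\mathrm{Var}(\eta_{q,m})=\Sigma_m/N$, where $\Sigma_m$ has eigenvalues in $[c,C]$.
- **B.3 (Cross-sectional limit).** $\sqrt N\,\Sigma_1^{-1/2}\eta_t\xrightarrow{d}\mathcal N(0,I_D)$.

For the operators of Proposition 1, B.2 requires $N_x\asymp N_y$.

## B Proofs

### Auxiliary lemmas

We drop the index $q$ for a generic point $\xi\in Q$ and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For real functions $\bar\psi_m$ on $Q_m$, the *residual* is

$$
u(\xi)=\bar\psi_0(S_0)-\sum_{m\ge1}\bar\psi_m(S_m).
$$

Let $Q^\circ$ be the part of $Q$ where $F_1$ or $F_2$ lies in $[-\frac12,\frac12]^k$. Working on $Q^\circ$ avoids the boundary of $\mathcal Z$, where the density of $G$ vanishes.

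**Lemma 1 (Stability).** *Assume A.1 and $\bar\psi_m(S_m)\in L^2(\mu)$ for all $m$. There is an affine tuple with $\|\bar\psi_m-\ell_m\|_\mu\le C\|u1_{Q^\circ}\|_\mu$ for every $m\ge1$.*

*Proof.* The distance to the affine tuples and the right side are both continuous in $L^2(\mu)$. We may therefore take the $\bar\psi_m$ smooth. Put $\epsilon=\|u1_{Q^\circ}\|_\mu$. In this proof, expectations are under $\mu$ and gradients are columns.

Choose a smooth $w$ supported in $(-\frac12,\frac12)^k$ with $\mathbb Ew(F_1)=1$. Fix $j\in\{1,2\}$ and $m\ge1$ with $m\ne j$. The function

$$
\Upsilon=\mathbb E[\bar\psi_0(S_0)w(F_j)\mid S_m]
$$

depends on $F_m$ only. By independence of the coordinates,

$$
\bar\psi_m(S_m)=\Upsilon(F_m)+\text{const}-\mathbb E[u\,w(F_j)\mid S_m]. \tag{5}
$$

The gradient of $\bar\psi_0(S_0)$ in $F_m$ is $\Omega_m^\top\Omega_j^{-\top}$ times its gradient in $F_j$. Integrate by parts in $F_j$, substitute $\bar\psi_0=u+\sum_{l\ge1}\bar\psi_l$, and use $\mathbb E\nabla w(F_j)=0$. This gives

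$$
\nabla\Upsilon=\Omega_m^\top b_j-\Omega_m^\top\Omega_j^{-\top}\mathbb E[u\nabla w(F_j)\mid S_m],\qquad
b_j=-\Omega_j^{-\top}\mathbb E[\bar\psi_j(S_j)\nabla w(F_j)]. \tag{6}
$$

The conditional expectations in (5) and (6) have norm at most $C\epsilon$. By the Poincaré inequality on the cube, for some constant $a_{mj}$,

$$
\|\bar\psi_m-a_{mj}-b_j^\top\Omega_mF_m\|_\mu\le C\epsilon. \tag{7}
$$

Insert (7) with $(m,j)=(2,1)$ into the definition of $b_2$ and integrate by parts. The result is $\|b_2-b_1\|\le C\epsilon$. Hence $b=b_2$ serves for every $m\ge1$. ∎

Choose $h\asymp(\log n/n)^{1/d}$ such that $2/h$ is an integer and $nh^d\ge C_1\log n$, for a large constant $C_1$. A *cell* is a cube of the grid of side $h$ aligned with $[-1,1]$ in each coordinate. A *piecewise polynomial* has degree at most $p$ on each cell. On a cell in $\mathbb R^{d'}$, equivalence of norms on polynomials gives

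$$
\sup_{\rm cell}\pi^2\le Ch^{-d'}\int_{\rm cell}\pi^2. \tag{8}
$$

The next lemma passes from the sample to $\mu$ by the method of Cohen et al. (2013). Lemma 1 supplies the uniform bound that the method requires.

**Lemma 2 (Sampling inequality).** *Under A.1–A.2, the following hold with probability tending to one.*

*(a) For each $m\ge1$, every cell of $Q_m$ contains between $cnh^{d_x}$ and $Cnh^{d_x}$ of the points $S_{q,m}$.*

*(b) For every $\bar R$ and all $\bar\psi_0,\dots,\bar\psi_r$ of $C^\beta$ norm at most $\bar R$, there is an affine tuple such that $\rho_m=\bar\psi_m-\ell_m$ satisfies*

$$
\|\rho_m\|_\mu^2+\frac1T\sum_{t=1}^T\rho_m(S_t)^2\le C\big(\|u\|_n^2+\bar R^2h^{2\beta}\big),\qquad m\ge1 .
$$

*Proof.* By A.2, each count in (a) lies stochastically between two binomials with means of order $nh^{d_x}$. Chernoff's bound and a union bound give (a).

For (b), note that on $Q^\circ$ the aggregate $G$ stays in a compact subset of the interior of $\mathcal Z$, because $\Omega_1$ and $\Omega_2$ are invertible. Under $\mu$ the density of $G$ is log-concave, hence positive and continuous on that interior. Retain the cells of $\mathbb R^k\times[-1,1]^{d_y-k}$ that meet the image of $Q^\circ$. For small $h$, the density of $S_0$ is at least $c$ on them. Let $Q'\supset Q^\circ$ be the set of $\xi$ with $S_0$ in a retained cell.

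Let $\mathcal V$ be the space of functions

$$
v=\Big\{\pi_0(S_0)-\sum_{m\ge1}\pi_m(S_m)\Big\}1_{Q'}
$$

with piecewise polynomials $\pi_m$. Its dimension is at most $Ch^{-d}$. Since $p\ge1$, we may subtract an affine tuple from $(\pi_m)$ without changing $v$. By Lemma 1 we can thus arrange that $\|\pi_m\|_\mu\le C\|v\|_\mu$ for $m\ge1$. It follows that $\|\pi_01_{Q'}\|_\mu\le C\|v\|_\mu$ as well. Now (8) gives $\sup v^2\le Ch^{-d}\|v\|_\mu^2$. Equivalently, the vector $\mathbf v$ of an orthonormal basis of $\mathcal V$ satisfies $\|\mathbf v(\xi)\|^2\le Ch^{-d}$.

By the lower bound in A.2, the latent process can be realized so that $\xi_q=\xi_q^*$ whenever $B_q=1$. Here the $B_q$ are Bernoulli$(c)$, the $\xi_q^*$ have law $\mu$, and all are independent.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $j\times j$ matrices have operator norm at most $\bar b$ and their sum has mean $\lambda I$, then the sum has an eigenvalue below $\lambda/2$ with probability at most $je^{-\lambda/(8\bar b)}$. Apply this to $B_q\mathbf v(\xi_q^*)\mathbf v(\xi_q^*)^\top$. For large $C_1$, with probability tending to one,

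$$
\|v\|_\mu\le C\|v\|_n\qquad\text{for all }v\in\mathcal V .
$$

Piecewise Taylor approximation gives a $v\in\mathcal V$ with $|u1_{Q'}-v|\le C\bar Rh^\beta$. Therefore $\|u1_{Q^\circ}\|_\mu\le C(\|u\|_n+\bar Rh^\beta)$, and Lemma 1 bounds $\|\rho_m\|_\mu$.

Finally, $\rho_m$ is uniformly within $C\bar Rh^\beta$ of a piecewise polynomial $\pi$. By (a) and (8), $T^{-1}\sum_t\pi(S_t)^2\le C\|\pi\|_\mu^2$. This bounds the sample average. ∎

**Lemma 3 (Smooth left inverses).** *Assume A.3, and define $K_m$ from any $\Sigma_m$ with eigenvalues in $[c,C]$. For each $\epsilon>0$ there is a map $\chi_m$ on $\mathbb R^D$, of $C^\beta$ norm at most $C_\epsilon$, such that for all $s\in Q_m$,*

$$
\chi_m(\Phi_m(s))=s,\qquad\|\nabla\chi_m(\Phi_m(s))-K_m(s)\|\le\epsilon .
$$

*Proof.* Drop $m$. By A.3, the singular values of $J$ are at least $c$ on the convex body $Q_m$. Hence $K$ is bounded and $\gamma$-Hölder there.

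Take a finite $\varrho$-net $(s_l)$ of $Q_m$, with $\varrho$ small. The map $\Psi_l=K(s_l)\Phi$ has Jacobian $I$ at $s_l$. By the inverse function theorem, it has an inverse of bounded $C^\beta$ norm on a neighborhood whose size does not depend on $\varrho$. Thus $\chi^l(x)=\Psi_l^{-1}(K(s_l)x)$ is defined on the ball of radius $C\varrho$ around $\Phi(s_l)$.

If $s\in Q_m$ and $\Phi(s)$ lies in this ball, then $\|s-s_l\|=O(\varrho)$ by A.3. Consequently

$$
\chi^l(\Phi(s))=s,\qquad \nabla\chi^l(\Phi(s))=\{K(s_l)J(s)\}^{-1}K(s_l)=K(s)+O(\varrho^\gamma).
$$

Take smooth $\theta_l\ge0$ supported in these balls, summing to one near $\Phi(Q_m)$, with derivatives bounded in terms of $\varrho$. Put $\chi=\sum_l\theta_l\chi^l$. At $\Phi(s)$ we have $\chi=s$. Since $\sum_l\nabla\theta_l=0$ there, we also have $\nabla\chi=\sum_l\theta_l\nabla\chi^l$. A small enough $\varrho$ gives the claim. ∎

### Proof of Proposition 1

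We treat $f$; the argument for $g$ is the same. Write $\|v\|_*=\|v\|/\sqrt{N_x}$ and let $\Pi$ project onto the column space of $A_x$. Then $\|A_x^\top v\|=\|\Pi v\|_*$. This gives the smoothness bound in A.3, and also $\mathbb E\|\eta_t\|^2\le CD/N_x$. It remains to prove (3).

Fix a small $\varrho$ and cover $Q_1$ by finitely many balls of radius $\varrho^2$ centered in it. By A.2, if $D$ is large, every ball contains at least $n_0$ presample states with probability at least $1-\epsilon/4$. Average the corresponding cross sections. Given the states, the averaged error has expected squared $*$-norm at most $C/n_0$. For large $n_0$, all these norms are at most $\varrho^2$ with probability at least $1-\epsilon/4$. On both events,

$$
\|(I-\Pi)f(s)\|_*\le C\varrho^2\qquad\text{for all }s\in Q_1 .
$$

Let $v=\{f(s)-f(s')\}/\|s-s'\|$. If $\|s-s'\|\ge\varrho$, then $\|(I-\Pi)v\|_*\le C\varrho$. Otherwise, the convex body contains a segment of length $\varrho$, parallel to $s-s'$, within distance $C\varrho$ of $s$. Its difference quotient is within $C\varrho^\gamma$ of $v$. In both cases $\|(I-\Pi)v\|_*\le C\varrho^\gamma$. Since $\|v\|_*^2\ge c$, Pythagoras' theorem gives (3) for small $\varrho$. ∎

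### Proof of Theorem 1

(a) Put $\bar\psi_m(S_{q,m})=\mathbb E[\psi_m(Z_{q,m})\mid\xi_q]$, which depends only on $S_{q,m}$ by B.1. Let $\sigma_m^2=\mathbb E(\psi_m-\bar\psi_m)^2$. Given $\xi_q$, the differences $\psi_m-\bar\psi_m$ are independent and centered. Hence

$$
L(\psi)=\mathbb Eu^2+\sum_{m=0}^r\sigma_m^2,\qquad
\mathbb E(\psi_m-\ell_m)^2=\mathbb E(\bar\psi_m-\ell_m)^2+\sigma_m^2. \tag{9}
$$

By A.2, second moments of functions of $\xi_q$ are comparable to those under $\mu$. Lemma 1 gives $\mathbb E(\bar\psi_m-\ell_m)^2\le C\,\mathbb Eu^2$ for $m\ge1$. The same bound holds for $m=0$, because $\bar\psi_0-\ell_0=u+\sum_{m\ge1}(\bar\psi_m-\ell_m)$. This proves the upper bound. The lower bound follows from the Cauchy–Schwarz inequality, since affine tuples have zero residual.

(b) The tuples of zero loss form a space determined by the law of the data. By (a) and recoverability of the states, this space consists exactly of the tuples $(\ell_m(S_{q,m}))_m$. Its dimension is $r+k$, and its $m$th components span a space of dimension $1+\operatorname{rank}\Omega_m$. So the two models have the same $k$ and can use the same reference month.

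Comparing components at $m=1$ gives $F'_{q,1}=a+HF_{q,1}$ with $H$ invertible. Within each model, the laws of $(S_t,X_t)$ in different months are mutually absolutely continuous, by A.2 and B.1. The same relation therefore holds in every month. A zero-loss tuple is determined up to constants by its component at $m=1$. Hence $\Omega'_mF'_{q,m}-H\Omega_mF_{q,m}$ is constant, and $\Omega'_mH=H\Omega_m$.

For a continuous positive density on the whole space, (9) still holds. Zero loss forces $\sigma_m=0$ for all $m$ and $u=0$ almost everywhere. Lemma 1, rescaled to increasing cubes, shows that $(\bar\psi_m)$ is an affine tuple. The rest of the argument is unchanged. ∎

### Proof of Theorem 2

**Part (a).** We apply the lemmas to each output coordinate. Take $\chi_m$ from Lemma 3 and define the comparison encoders

$$
\psi_m^\circ=H^\circ\Omega_mP\chi_m,\qquad
H^\circ=\mathrm{Cov}_n\big(P\chi_1(\widetilde Z_{q,1}),z_q\big)^{-1}. \tag{10}
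$$

Since $\chi_1$ is Lipschitz, A.4–A.5 give $H^\circ=\Gamma_n^{-1}+O_P(N^{-1/2})$. For large $R$, therefore, $\psi^\circ\in\Theta_R$ with probability tending to one.

The functions $\psi^\circ_m\circ\Phi_m$ have zero residual, so $L_n(\psi^\circ)=O_P(1/N)$. By (2), $L_n(\widehat\psi)=O_P(1/N)$. Let $\widehat u$ be the residual of the functions $\widehat\psi_m\circ\Phi_m$. The fitted encoders are Lipschitz, so

$$
\|\widehat u\|_n=O_P(N^{-1/2}). \tag{11}
$$

The compositions $\widehat\psi_m\circ\Phi_m$ have $C^\beta$ norm $O(R)$. Lemma 2 yields vectors $a_m$ and a matrix $H$ such that $\rho_m(s)=\widehat\psi_m(\Phi_m(s))-a_m-H\Omega_mPs$ satisfies

$$
\|\rho_m\|_\mu^2+\frac1T\sum_t\|\rho_m(S_t)\|^2\le C\|\widehat u\|_n^2+O(R^2h^{2\beta}),\qquad m\ge1. \tag{12}
$$

Using the Lipschitz property again,

$$
\frac1T\sum_t\|\widehat\psi_m(A_x^\top X_t)-a_m-H\Omega_mF_t\|^2=O_P(\delta^2). \tag{13}
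$$

The case $m=1$ is the first claim, with $a=a_1$. The normalization gives $I_k=H\Gamma_n+O_P(\delta)$. Hence $H=\Gamma_n^{-1}+O_P(\delta)$, and both $H$ and $H^{-1}$ are bounded with probability tending to one.

By (13), $\widehat\psi_m(A_x^\top X_t)$ equals a constant plus $H\Omega_mH^{-1}\widehat F_t$, up to a root mean square error $O_P(\delta)$. The sample covariance of $\widehat F_t$ is bounded below, by the normalization and the boundedness of $z_q$. The claim for $\widehat\Omega_m$ follows.

**Part (b).** *A reduction.* Let $x\in\mathbb R^T$ collect the first coordinates of the $F_t$. Suppose there is a $\sigma$-field $\mathcal G$, containing the data, given which

$$
x=x_0+\sum_{l=1}^{n_0}\varsigma_lv_l .
$$

Here the $\varsigma_l$ are independent fair signs, the $v_l$ are orthogonal with $\|v_l\|^2=\lambda$, and $n_0\le n$, $x_0$ and the $v_l$ are $\mathcal G$-measurable. Suppose also that $\mathbb En_0\ge cn$.

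Let $\Pi$ project onto the span of the constant vector and the $k$ estimated series. The loss is at least $W/T$, where $W=\|(I-\Pi)x\|^2$. Since $\Pi$ has rank at most $k+1$, we have $\mathbb E[W\mid\mathcal G]\ge\lambda(n_0-k-1)$. Expanding in the signs gives $\mathbb E[W^2\mid\mathcal G]\le3\,\mathbb E[W\mid\mathcal G]^2$. By the Paley–Zygmund inequality, $W$ is at least half its conditional mean with conditional probability at least $1/12$. Also $n_0\ge cn/2$ with probability at least $c/2$. So the loss is at least a constant multiple of $\lambda$ with probability bounded below.

It suffices to exhibit this structure once with $\lambda\asymp1/N$ and once with $\lambda\asymp T^{-2\beta/d_x}$.

*The family.* Divide $Q_1$ into between $T$ and $CT$ equal cubes of side $h_0$, with centers $c_l$. Let $\varphi$ be smooth, supported in $(-\frac12,\frac12)^{d_x}$, and equal to one on $[-\frac14,\frac14]^{d_x}$. For signs $\omega=(\omega_l)$, put

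$$
\kappa_\omega(s)=s+h_0^\beta\sum_l\omega_l\,\varphi\big((s-c_l)/h_0\big)\,(1,0,\dots,0)^\top .
$$

The perturbation has bounded $C^\beta$ norm and gradient $O(h_0^{\beta-1})$. For large $T$, $\kappa_\omega$ is therefore a diffeomorphism of $Q_1$ whose inverse has bounded $C^\beta$ norm.

Let $\kappa$ be the identity or one of the $\kappa_\omega$. Draw $\widetilde S_t$ and $V_q$ independently and uniformly, and set

$$
S_t=\kappa(\widetilde S_t),\qquad f(s)=\Lambda_x\kappa^{-1}(s),\qquad g(s)=\Lambda_ys .
$$

Each row of $\Lambda_x$ and $\Lambda_y$ is a coordinate vector, with the coordinates used about equally often. Let $\sqrt{N_x}A_x$ have orthonormal columns whose span contains that of $\Lambda_x$, and similarly for $A_y$. Let $z_q$ be $P(\Lambda_x^\top\Lambda_x)^{-1}\Lambda_x^\top X_{q,1}$, truncated to $[-2,2]^k$. Then $\Gamma_n\to I_k/3$ in probability, and all assumptions hold with common constants.

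*The term $1/N$.* Take $\kappa$ to be the identity. Split $[-1,1]$ into adjacent pairs of intervals of length $\varrho\asymp N^{-1/2}$. The first coordinate of $F_{q,1}$ can then be written $y_q+\varsigma_q\varrho/2$, with a fair sign independent of $y_q$.

Given $y_q$ and the other coordinates of $\xi_q$, the two possible laws of the quarter's data are Gaussian with identity covariance and means $O(1)$ apart. They therefore share a mixture component of mass at least $c$. Let $\mathcal G$ contain the data, all these conditioning variables, the list of quarters drawn from the shared component, and the signs of the other quarters. The listed quarters have independent fair signs given $\mathcal G$, and $\lambda=\varrho^2/4$.

*The term $T^{-2\beta/d_x}$.* Draw the $\omega_l$ as independent fair signs. Call quarter $q$ *free* if three conditions hold:

1. $\widetilde S_{q,1}$ and $\widetilde S_{q,2}$ fall in distinct cubes, at points where the bump equals one.
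2. No other month falls in either cube.
3. The two cubes have opposite signs.

Each quarter is free with probability at least $c$. Let $\mathcal G$ contain all $\widetilde S_t$, $V_q$ and errors, the list of free quarters, and the signs of all cubes other than the two attached to each free quarter.

The data are $\mathcal G$-measurable. Indeed $X_t=\Lambda_x\widetilde S_t+e_t$, and the two hidden perturbations of a free quarter cancel in $G_q$. Given $\mathcal G$, each free quarter carries one independent fair sign, and $\lambda=2h_0^{2\beta}\asymp T^{-2\beta/d_x}$. The bound holds on average over $\omega$, and hence for some $\omega$. ∎

### Proof of Theorem 3

Fix $\epsilon>0$. Build $\psi^\circ$ in (10) from Lemma 3, with this $\epsilon$ and the true $\Sigma_m$. Fix an integer $R$ large enough that $\psi^\circ\in\Theta_R$ with probability tending to one. Until Step 6, $o_P$ and $O_P$ terms may depend on $(\epsilon,R)$, but the constants $C$ do not. All bounds are uniform over $R$-fits.

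Put $\zeta_{q,m}=\sqrt N\eta_{q,m}$. For fields $M=(M_m)$ of $k\times D$ matrices on the sets $Q_m$, define

$$
\nu_q(M)=M_0(S_{q,0})\zeta_{q,0}-\sum_{m\ge1}M_m(S_{q,m})\zeta_{q,m},\qquad
\mathcal Q_n(M)=\frac1n\sum_q\sum_{m=0}^r\operatorname{tr}\big(M_m\Sigma_mM_m^\top\big)(S_{q,m}).
$$

We use three fields:

$$
\widehat M_m=(\nabla\widehat\psi_m)\circ\Phi_m,\qquad
M_m^\circ=(\nabla\psi_m^\circ)\circ\Phi_m,\qquad
M^*_m=\Gamma_n^{-1}\Omega_mPK_m .
$$

With probability tending to one, these fields and their differences lie in a fixed $\gamma$-Hölder ball $\mathcal M$. This ball is totally bounded in the supremum norm.

**Step 1: linearization.** The Taylor remainder of each encoder is $O(\|\eta_{q,m}\|^{1+\gamma})$. By B.2,

$$
\sqrt{NL_n(\widehat\psi)}=\|\sqrt N\widehat u+\nu(\widehat M)\|_n+o_P(1),\qquad
\sqrt{NL_n(\psi^\circ)}=\|\nu(M^\circ)\|_n+o_P(1).
$$

For fixed $M$, the $\nu_q(M)$ are independent and centered given the latent variables, with bounded fourth moments. Apply Chebyshev's inequality on a finite net of $\mathcal M$. Both $\|\nu(M)\|_n^2$ and $\mathcal Q_n(M)$ are Lipschitz in $M$ with an $O_P(1)$ constant, so

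$$
\sup_{M\in\mathcal M}\big|\,\|\nu(M)\|_n^2-\mathcal Q_n(M)\big|=o_P(1). \tag{14}
$$

**Step 2: the cross term.** Consider the sample values of the functions $\pi_0(S_0)-\sum_{m\ge1}\pi_m(S_m)$, with piecewise polynomials on all cells. Let $\Pi$ project $\mathbb R^n$ onto them. It depends only on the latent variables and has rank $O(h^{-d})=o(n)$.

For fixed $M$, the conditional mean of $\|\Pi\nu(M)\|_n^2$ is $O(\operatorname{rank}\Pi/n)=o(1)$. The net argument gives $\sup_{\mathcal M}\|\Pi\nu(M)\|_n=o_P(1)$. By the growth condition, $\sqrt N\|(I-\Pi)\widehat u\|_n=O(\sqrt Nh^\beta)=o(1)$. Together with (11), these bounds show that the sample inner product of $\sqrt N\widehat u$ and $\nu(\widehat M)$ is $o_P(1)$. Hence

$$
NL_n(\widehat\psi)=N\|\widehat u\|_n^2+\mathcal Q_n(\widehat M)+o_P(1),\qquad
NL_n(\psi^\circ)=\mathcal Q_n(M^\circ)+o_P(1). \tag{15}
$$

**Step 3: derivatives along the signal.** Define $\rho_0$ as in the proof of Theorem 2, with $a_0=\sum_{m\ge1}a_m$. With probability tending to one, all $\rho_m$ are bounded in $C^\beta(Q_m)$. By the Arzelà–Ascoli theorem, convergence to zero in $L^2$ within such a set implies convergence in $C^1$. For $m\ge1$, (12) thus gives $\|\rho_m\|_{C^1}=o_P(1)$.

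For $m=0$, note that $\widehat u$ is Lipschitz on $Q$ and $\|\widehat u\|_n=o_P(1)$. By A.2, each cube of any fixed grid on $Q$ holds a positive fraction of the sample with probability tending to one. Hence $\sup_Q\|\widehat u\|=o_P(1)$. Since $\rho_0(S_0)=\widehat u+\sum_{m\ge1}\rho_m(S_m)$, we get $\sup_{Q_0}\|\rho_0\|=o_P(1)$, and then $\|\rho_0\|_{C^1}=o_P(1)$.

By the chain rule, $\widehat M_mJ_m=H\Omega_mP+\nabla\rho_m$ and $M^\circ_mJ_m=H^\circ\Omega_mP$. Also $M^*_mJ_m=\Gamma_n^{-1}\Omega_mP$. For $M=\widehat M$ and for $M=M^\circ$, it follows that

$$
\max_m\sup_{Q_m}\|(M_m-M_m^*)J_m\|=o_P(1). \tag{16}
$$

**Step 4: a Gauss–Markov decomposition.** We have $\Sigma_mK_m^\top=J_m(J_m^\top\Sigma_m^{-1}J_m)^{-1}$. By (16), $(M_m-M^*_m)\Sigma_mM_m^{*\top}$ is therefore uniformly $o_P(1)$. For both fields,

$$
\mathcal Q_n(M)=\mathcal Q_n(M^*)+\mathcal Q_n(M-M^*)+o_P(1).
$$

Lemma 3 gives $\mathcal Q_n(M^\circ-M^*)\le C\epsilon^2+o_P(1)$. Insert these relations into (15) and use (2). The term $\mathcal Q_n(M^*)$ cancels, leaving

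$$
N\|\widehat u\|_n^2+\mathcal Q_n(\widehat M-M^*)\le C\epsilon^2+o_P(1). \tag{17}
$$

**Step 5: the remainder.** Let $\mathcal E=\widehat M_1-HPK_1$, which equals $\widehat M_1-M_1^*+o_P(1)$ uniformly. By Taylor's theorem, the remainder in (4) satisfies

$$
\sqrt N\Delta_t=\sqrt N\rho_1(S_t)+\mathcal E(S_t)\zeta_t+O\big(N^{-\gamma/2}\|\zeta_t\|^{1+\gamma}\big).
$$

By (12) and (17), the first term has mean square at most $C\epsilon^2+o_P(1)$, both in the sample and under $\mu$.

By (17), the mean square of $\mathcal E$ over the points $S_{q,1}$ obeys the same bound. Since $\mathcal E$ varies by $o(1)$ on each cell, Lemma 2(a) transfers the bound to $\mu$ and to the other months. Then (14), applied with a single nonzero field, gives the bound for $T^{-1}\sum_t\|\mathcal E(S_t)\zeta_t\|^2$. Hence

$$
\frac NT\sum_{t\le T}\|\Delta_t\|^2\le C\epsilon^2+o_P(1). \tag{18}
$$

For a later month, condition on the latent variables and errors of the estimation sample. Then $S_t$ has a bounded density and $\zeta_t$ is independent of it, so

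$$
\mathbb E\big[N\|\Delta_t\|^2+\|\nabla\widehat\psi_1(A_x^\top X_t)-HPK_1(S_t)\|^2\ \big|\ \text{sample}\big]\le C\epsilon^2+o_P(1). \tag{19}
$$

**Step 6: letting $R$ grow.** For large integers $R$, choose $\epsilon(R)\to0$ such that the preceding steps apply to $(\epsilon(R),R)$. Consider the event that, for some $R$-fit, the left side of (18), the left side of (19), or $\|H-\Gamma_n^{-1}\|$ exceeds $2C\epsilon(R)^2$. For each fixed $R$, its probability tends to zero.

There is therefore a sequence $R_n^*\to\infty$ such that the largest of these probabilities over $R\le R_n^*$ tends to zero. Part (a) follows for every integer sequence $R\to\infty$ with $R\le R_n^*$.

For part (b), the matrix $(H\Xi_tH^\top)^{-1/2}HPK_1(S_t)\Sigma_1^{1/2}$ has orthonormal rows and is independent of $\zeta_t$. Such matrices form a compact set, so B.3 gives the standard normal limit. The variance formula follows from (19).

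For part (c), substitute (4) into the sample autocovariance. Terms containing $\Delta_t$ are $o_P(N^{-1/2})$ by the Cauchy–Schwarz inequality. Once $H$ is factored out, the terms linear in $\eta_t$ are centered given the latent variables and have variance $O(1/(NT))$. The quadratic terms are $O_P(1/N)$. When $T=O(N)$, all of these are $o_P(T^{-1/2})$. ∎
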